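\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{\|#1\|_{\mathcal{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Privacy Is a Tail Event:\\ Minimax Population Risk of Private Risk-Averse Learning\\ under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
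\maketitle

\begin{abstract}
We consider differentially private stochastic convex optimization when the objective is a risk measure of an unbounded loss. For every law-invariant coherent risk measure and every tail condition given by a law-invariant norm, we determine the minimax excess population risk up to logarithmic factors. Losses and gradients may have infinite variance. The answer depends on one function, the largest risk $\Psi(u)$ that an admissible loss can place on an event of probability $u$. With $n$ records in dimension $d$, the rate under $(\varepsilon,\delta)$-privacy is
\[
\sup_{0<u\le1}\Psi(u)\min\{1,(nu)^{-1/2}\}+\Psi(m/n),\qquad m=\min\{d,\sqrt{d\log(1/\delta)}\}/\varepsilon .
\]
The privacy term is sharp up to universal constants once $d$ exceeds $\log(1/\delta)$ and a power of $\log n$. The formula gives the private rates of distributionally robust learning over $\chi^2$, Cressie--Read and Kullback--Leibler balls, and identifies exactly which pairs of a risk measure and a tail condition are learnable.
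\end{abstract}

\section{Introduction}

Given a compact convex set $\X\subset\R^d$, a convex loss $\ell$, and $n$ independent records from an unknown distribution $P$, we wish to solve
\begin{equation}\label{eq:problem}
\underset{x\in\X}{\text{minimize}}\ \ F_P(x):=h(x)+\Risk\big(\ell(x,Z)\big),\qquad Z\sim P,
\end{equation}
while keeping the records differentially private. Here $h$ is a known convex function, possibly zero, and $\Risk$ is a law-invariant coherent risk measure. This class contains the expectation, conditional value at risk (CVaR), spectral risks, and worst-case expectations over $f$-divergence balls. Such objectives are used to obtain models that perform well on small subpopulations and under distribution shift \cite{DN21,LCDS20}.

Risk aversion gives large weights to a few records, whereas privacy limits the influence of each record. Heavy tails sharpen this conflict, since the heavily weighted records may also have the largest gradients. The trade-off is understood for the expectation \cite{BFTT19,ALT24}, and Mansouri \cite{Man26} recently treated CVaR with bounded losses. For other coherent risk measures, that paper bounds the sensitivity when the dual weights are bounded, and points out that this falls short of a minimax theorem. The weights are unbounded already for a $\chi^2$ ball. Two questions therefore remain.
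\begin{itemize}[leftmargin=0.4in,itemsep=0.05em]
\item[] A \emph{statistical} question: how do the risk measure and the tails determine the population error that every private learner must incur?
\item[] An \emph{algorithmic} question: can one method attain this error for all risk measures and all tails?
\end{itemize}
Both answers can be read from the \emph{tail modulus} $\Psi(u)$, the largest risk of an admissible loss that vanishes outside an event of probability $u$. Our results are as follows.
\begin{itemize}[itemsep=0.05em]
\item Theorem~\ref{thm:upper} gives a private algorithm for \eqref{eq:problem} whose error is a dimension-free statistical term plus one value of $\Psi$. It covers approximate and pure privacy. Corollary~\ref{cor:examples} evaluates the bound for common risk measures.
\item Theorem~\ref{thm:lower} gives a lower bound for each individual risk measure and tail condition. It matches Theorem~\ref{thm:upper} up to powers of $\log n$. For approximate privacy in sufficiently high dimension, the privacy terms match up to universal constants.
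\item Corollary~\ref{cor:learnable} shows that the minimax error vanishes, with or without privacy, exactly when $\Psi(u)\to0$ as $u\to0$.
\end{itemize}
We know of no earlier private minimax rate for the population value of a law-invariant risk measure other than the expectation and CVaR. The rates for unbounded losses also appear to be new, at this generality, without privacy.

\subsection{Related work}

For the expectation of a Lipschitz loss, the optimal private empirical error is due to \cite{BST14} and the optimal population error to \cite{BFTT19}. Iterative localization was introduced in \cite{FKT20}. Heavy-tailed gradients were studied in \cite{WXDX20,KLZ22,LR23}, and Asi, Liu and Tian \cite{ALT24} obtained near-optimal rates under moments of order at least two. Their population-level localization is the outer loop of our algorithm. They analyze each phase through the concentration of an average of gradients. An empirical risk measure is not an average, and Proposition~\ref{prop:growth} supplies the replacement for that step.

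Besides \cite{Man26}, private robust objectives appear in \cite{BGM23} for stochastic saddle points, in \cite{ZB24} for finitely many known groups, and in \cite{Xu26} for nonconvex distributionally robust optimization. These works do not give minimax rates for \eqref{eq:problem}.

Without privacy, Duchi and Namkoong \cite{DN21} found the dependence on $n$ for Cressie--Read balls and bounded losses. Levy et al.\ \cite{LCDS20} gave dimension-free methods for CVaR and $\chi^2$ objectives. Recent work treats risk estimation over general divergence balls \cite{Li26} and classification over Cressie--Read balls \cite{ARW26}. Unbounded losses have been considered for spectral risks \cite{HH22}, CVaR \cite{MMAR26} and mean-semideviations \cite{JLZ24}.

Our lower bounds combine three known devices. The first hides a large loss on a rare event, as in the lower bounds for risk-neutral optimization with infinite variance \cite{NY83,VYBVE22}. The second compares a safe decision with a risky one, as in \cite{DN21}. The third is fingerprinting \cite{BUV14,DSSUV15}, amplified by group privacy as in \cite{SU16}.

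\medskip
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:prelim} defines the model and the tail modulus. Section~\ref{sec:upper} presents the algorithm and its guarantee, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:discussion} the remaining questions. The proofs are in the appendices.

\section{Risk Measures, Tails and Privacy: Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and $L:=\lceil\log_2(2n)\rceil$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm. Random variables live on a standard atomless probability space.

\medskip
\noindent\textbf{The risk measure.}
For $X\ge0$ let $Q_X(u):=\inf\{t\ge0:\Pp(X>t)\le u\}$. A \emph{spectrum} is a nonincreasing probability density $w$ on $(0,1)$. Put $\varphi_w(u):=\int_0^uw$ and
\begin{equation}\label{eq:spectral}
\Risk_w(X):=\int_0^1w(u)Q_X(u)\,du=\int_0^\infty\varphi_w\big(\Pp(X>t)\big)\,dt .
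\end{equation}
We fix a nonempty convex set $\W$ of spectra and let $\Risk:=\sup_{w\in\W}\Risk_w$. Every law-invariant coherent risk measure on bounded variables has this form \cite{Kus01,JST06}, and the formula extends it to unbounded $X\ge0$. The map $\Risk$ is monotone, positively homogeneous and subadditive, and $\Risk(X+c)=\Risk(X)+c$. Our examples are the following, where $D$ ranges over nonnegative variables of mean one.
\begin{itemize}[leftmargin=0.2in,itemsep=0.05em]
\item \emph{CVaR at level $\alpha\in(0,1]$:} $\Risk(X)=\alpha^{-1}\int_0^\alpha Q_X$. The case $\alpha=1$ is the expectation.
\item \emph{Cressie--Read ball:} $\Risk(X)=\sup\{\E DX:\|D\|_{L^{q/(q-1)}}\le c\}$, with $q,c>1$. The case $q=2$ is a $\chi^2$ ball.
\item \emph{Mean-semideviation:} $\Risk(X)=\E X+c\|(X-\E X)_+\|_{L^q}$, with $q\ge1$ and $c\in(0,1]$.
\item \emph{Kullback--Leibler ball:} $\Risk(X)=\sup\{\E DX:\E D\log D\le c\}$, with $c>0$.
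\end{itemize}

\noindent\textbf{The tails.}
We fix a norm $\tn{\cdot}$ on random variables that depends only on the law of $|X|$, is monotone in $|X|$, and satisfies $\tn{1}=1$. Examples are the $L^p$ norms, where $p<2$ allows infinite variance, and the sub-Gaussian norm $\inf\{c>0:\E e^{X^2/c^2}\le e\}$.

\begin{definition}[Tail modulus]
For $u\ge0$ let
\[
\Psi(u):=\sup\big\{\Risk(X):\ X\ge0,\ \tn{X}\le1,\ \Pp(X>0)\le u\big\}.
\]
A variable in this set is called \emph{$u$-admissible}. For real $t>0$ let
\[
\Gamma(t):=\sup_{0<u\le1}\Psi(u)\min\{1,(tu)^{-1/2}\}.
\]
\end{definition}
Thus $\Psi(0)=0$, and $\Psi(u)=\Psi(1)\ge1$ for $u\ge1$. We assume $\Psi(1)<\infty$, since otherwise the tail condition does not bound the risk.

\begin{assumption}[Problem class]\label{as:class}
The compact convex set $\X$ lies in the unit ball of $\R^d$, and $h$ is convex and $\Psi(1)$-Lipschitz on it. The measurable functions $\ell$ and $Y$ satisfy the following.
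\begin{enumerate}[itemsep=0.05em]
\item For every record $z$, the function $\ell(\cdot,z)$ is convex and $Y(z)$-Lipschitz on $\X$, with values in $[0,Y(z)]$.
\item Under $Z\sim P$ we have $\tn{Y(Z)}\le1$.
\end{enumerate}
The learner knows $\Risk$, the tail norm and $(\X,h,\ell,Y)$, but not $P$.
\end{assumption}

\begin{remark}
The smallest valid $Y(z)$ is determined by $\ell(\cdot,z)$, so knowing it is no additional information. By rescaling, if $\X$ has radius $r$ and the losses are bounded by $\sigma Y$ and are $(\sigma Y/r)$-Lipschitz, with $h$ scaled in the same way, then all our bounds are multiplied by $\sigma$.
\end{remark}

\begin{definition}[Differential privacy \cite{DMNS06}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pp(\mathcal A(S)\in E)\le e^\varepsilon\Pp(\mathcal A(S')\in E)+\delta$ for all events $E$ and all samples $S,S'$ that differ in one record.
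\end{definition}
Privacy must hold for all samples, whatever their tails. We take $\varepsilon\in(0,1]$ and $\delta\in[0,n^{-2}]$, with $\log(1/0)=\infty$, and set
\begin{equation}\label{eq:m}
m:=\frac{\min\{\sqrt{d\log(1/\delta)},\ d\}}{\varepsilon},\qquad
\bar m:=\frac{\min\{(\sqrt d+L^5)\sqrt{\log(1/\delta)},\ L^2d\}}{\varepsilon}.
\end{equation}
When privacy is not required, we set $m=\bar m=0$. In all cases $m\le\bar m\le2L^5m$.

\medskip
\noindent\textbf{A surrogate at resolution $1/K$.}
Let $H(u):=1/\tn{\one_E}$, where $E$ is any event of probability $u\in(0,1]$. Fix a power of two $K\le n$. We zero out the records with large envelope:
\[
\tilde\ell(x,z):=\ell(x,z)\one\{Y(z)\le H(1/K)\},\qquad \tilde Y(z):=Y(z)\one\{Y(z)\le H(1/K)\}.
\]
We also replace each $w\in\W$ by its averages over the $K$ intervals $((k-1)/K,k/K]$, and let $\W_K\subset\R^K$ be the closure of the resulting set. It is compact and convex, and we identify its elements with step spectra. For any distribution $P'$ of records, define
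\[
\tilde F_{P'}(x):=h(x)+\max_{w\in\W_K}\Risk_w\big(\tilde\ell(x,Z)\big),\qquad Z\sim P'.
\]

\begin{proposition}\label{prop:basic}
Let $u\in(0,1]$ and let $k$ be a positive integer.
\begin{enumerate}[label=(\roman*),itemsep=0.05em]
\item $\Psi$ is nondecreasing and $\Psi(ku)\le k\Psi(u)$. Also, $H$ is nonincreasing and $1\le H(u/k)\le kH(u)$.
\item If $X\ge0$ and $\tn X\le1$, then $\Pp(X>H(u))\le u$.
\item $H(u)\varphi_w(u)\le\Psi(u)$ for all $w\in\W\cup\W_K$.
\item Under Assumption~\ref{as:class}, $F_P$ and $\tilde F_P$ are convex and $2\Psi(1)$-Lipschitz, and $0\le F_P-\tilde F_P\le2\Psi(1/K)$.
\end{enumerate}
\end{proposition}

\section{Population Risk of a Localized Private Algorithm}\label{sec:upper}

If $n<\bar m+4L^5$, the algorithm returns a fixed point of $\X$. Otherwise let $K$ be the largest power of two not exceeding $n/(\bar m+4L^5)$. For $i=1,\dots,L$ put
\[
b_i:=K\Big\lfloor\frac{n}{2K\min\{2^i,L\}}\Big\rfloor,\qquad \lambda_i:=8^i\,\Psi(1/K),
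\]
and take disjoint batches $S_i$ of $b_i$ records. Write $P_S$ for the empirical distribution of a batch $S$. Starting from any fixed $x_0\in\X$, the algorithm computes
\begin{equation}\label{eq:alg}
x_i\approx\operatorname*{arg\,min}_{x\in\X}\Big\{\tilde F_{P_{S_i}}(x)+\frac{\lambda_i}{2}\|x-x_{i-1}\|^2\Big\},\qquad i=1,\dots,L,
\end{equation}
and returns $x_L$. Without privacy, each minimization is exact. With privacy, it uses the first or the second solver of Proposition~\ref{prop:solver} below, according to which term attains the minimum in $\bar m$.

\begin{theorem}\label{thm:upper}
The private version of the algorithm is $(\varepsilon,\delta)$-private. Under Assumption~\ref{as:class}, the output $\hat x$ of either version satisfies
\[
\E F_P(\hat x)-\min_{x\in\X}F_P(x)\ \le\ C\Big[\Gamma\Big(\frac n{L^5}\Big)+\Psi\Big(\frac{\bar m}n\Big)\Big],
\]
where $C$ is a universal constant. In particular, the error is at most of order $L^{5/2}\,\Gamma(n)+L^5\,\Psi(m/n)$.
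\end{theorem}

The constant does not depend on the risk measure or on the tail norm. Applying the theorem only requires computing $\Psi$.

\begin{corollary}\label{cor:examples}
Let $p\in(1,\infty]$ and $m\le n$. In the first row below suppose $n\alpha\ge\max\{1,m\}$, and in the second suppose $q<p$. Then $\Psi$ and the rate have the following orders, with constants depending only on the parameter $c$ of the risk measure. The algorithm attains each rate within a factor $O(L^5)$.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Risk measure & Tails & $\Psi(u)$, $u\le1$ & $\Gamma(n)+\Psi(m/n)$\\
\midrule
CVaR at level $\alpha$ & $L^p$ & $\alpha^{-1}\min\{u,\alpha\}^{1-\frac1p}$ & $\alpha^{-\frac1p}\Big[(n\alpha)^{-\min\{\frac12,1-\frac1p\}}+\big(\frac m{n\alpha}\big)^{1-\frac1p}\Big]$\\[7pt]
Cressie--Read, semideviation & $L^p$ & $u^{\frac1q-\frac1p}$ & $n^{-\min\{\frac12,\frac1q-\frac1p\}}+\big(\frac mn\big)^{\frac1q-\frac1p}$\\[7pt]
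Kullback--Leibler & sub-Gaussian & $\big(\log\frac eu\big)^{-1/2}$ & $\big(\log\frac{en}{\max\{1,m\}}\big)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
Up to logarithms, the first row recovers the rate of \cite{ALT24} at $\alpha=1$, $p\ge2$, and the effective sample size $n\alpha$ of \cite{Man26} at $p=\infty$. Without privacy, the second row has the exponent of \cite{DN21} at $p=\infty$ and the worst-case exponent of \cite{JLZ24} at $p=2q$.
\end{remark}

\subsection{Why private empirical minimizers suffice}

Three direct approaches fall short of Theorem~\ref{thm:upper}. Uniform convergence over $\X$ puts a power of $d$ in the statistical term \cite{Fel16}. Treating the truncated loss as merely bounded by $H(1/K)$ gives the rate $n^{-(1-1/p)/2}$, even for the expectation. Finally, a subgradient of the empirical risk can have large sensitivity, because one record can switch the maximizing spectrum.

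We avoid the first two problems by comparing empirical and population risk only at the regularized population minimizer. Fix $x_{\mathrm c}\in\X$ and $\lambda>0$, and write
\[
G_{P'}(x):=\tilde F_{P'}(x)+\frac\lambda2\|x-x_{\mathrm c}\|^2,\qquad M:=\sup_{1/K\le u\le1}\frac{\Psi(u)}{\sqrt u}.
\]
In the next two statements, $S$ is a batch whose size $b$ is a multiple of $K$ with $2K\le b\le n$.

\begin{proposition}\label{prop:growth}
Let Assumption~\ref{as:class} hold, let $S\sim P^b$, and let $x^\star$ minimize $G_P$ over $\X$. There is a random variable $\xi\ge0$ with $\E\xi\lesssim LM/\sqrt b$ such that, almost surely, for all $x\in\X$,
\[
\frac\lambda2\|x-x^\star\|^2\le G_{P_S}(x)-\min_{\X}G_{P_S}+\xi .
\]
\end{proposition}

The proof applies the worst-case population weights at $x^\star$ to the batch. These weights are independent across records, and they are nearly feasible for the empirical risk at every $x$ simultaneously. The conclusion holds for all approximate empirical minimizers, so the solver need not be stable. We can then address the third problem separately, by learning the spectrum privately along with $x$.

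\begin{proposition}\label{prop:solver}
Let $\Delta:=K\Psi(1/K)/b$ and, for $\delta>0$, let $\Lambda:=\sqrt{\log(1/\delta)}/\varepsilon$. There are algorithms with the following guarantees for every batch $S$.
\begin{enumerate}[label=(\roman*),itemsep=0.05em]
\item For $\delta>0$, the first is $(\varepsilon,\delta)$-private, and $\E G_{P_S}(\hat x)-\min G_{P_S}\lesssim d\Lambda^2\Delta^2/\lambda+L^{5/2}\Lambda\Delta$.
\item The second is $(\varepsilon,0)$-private, and $\E G_{P_S}(\hat x)-\min G_{P_S}\le2d\Delta/\varepsilon$.
\end{enumerate}
\end{proposition}

The first solver adds noise to the spectrum player's gradient in the Haar basis, a device from private range queries \cite{XWG11}. Spectra are monotone, so their $K$ coordinates cost only a power of $L$. The term involving $d$ decays with $\lambda$, which keeps it from accumulating over the phases of \eqref{eq:alg}.

\section{Minimax Lower Bounds}\label{sec:lower}

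Fix $\Risk$, the tail norm and the dimension $d$. The minimax error is
\[
\Err_n:=\sup_{(\X,h,\ell,Y)}\ \inf_{\mathcal A}\ \sup_P\ \Big\{\E_{S\sim P^n}F_P(\mathcal A(S))-\min_\X F_P\Big\}.
\]
The suprema range over Assumption~\ref{as:class}, and the infimum over all randomized algorithms with output in $\X$. We write $\Err_n(\varepsilon,\delta)$ when the infimum is restricted to $(\varepsilon,\delta)$-private algorithms.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that, for every risk measure, every tail norm and every $d\ge1$,
\begin{enumerate}[itemsep=0.05em]
\item $\Err_n\ge c_0\,\Gamma(n)$;
\item $\Err_n(\varepsilon,\delta)\ge c_0\,\big[\Gamma(n)+\Psi(m/n)\big]$ for all $\varepsilon\in(0,1]$ and $\delta\in[0,n^{-2}]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:lower} always agree within a factor $O(L^5)$. If $d\ge\max\{L^{10},\log(1/\delta)\}$, then $\bar m\le2m$ and the privacy terms agree within a universal constant. For a $\chi^2$ ball and $L^p$ tails with $p>2$, the privacy term then dominates the upper bound, and
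\[
\Err_n(\varepsilon,\delta)\asymp\min\Big\{1,\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big\}^{\frac12-\frac1p},
\]
with constants depending only on the radius. The Kullback--Leibler rate in Corollary~\ref{cor:examples} is also sharp up to such constants in this range of $d$.
\end{remark}

\begin{remark}\label{rem:h}
The term $\Psi(m/n)$ is obtained with $h=0$, and the term $\Gamma(n)$ with an affine $h$. If $h=0$ is required, the latter bound holds after division by $1+\Psi(1)$, which does not depend on $n,d,\varepsilon$ or $\delta$.
\end{remark}

The logarithms in the first bound of Theorem~\ref{thm:upper} sit inside $\Gamma$ and $\Psi$. The bound therefore stays informative however slowly $\Psi$ decays.

\begin{corollary}\label{cor:learnable}
For fixed $d$ and $\varepsilon$, the following are equivalent: $\Err_n\to0$; $\ \Err_n(\varepsilon,0)\to0$; $\ \lim_{u\downarrow0}\Psi(u)=0$.
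\end{corollary}

For example, a second moment makes the $\chi^2$ risk finite but gives no uniform rate, whereas any higher moment gives one.

The nonlinearity of $\Risk$ shapes the proof of Theorem~\ref{thm:lower}. Fingerprinting needs random records, and $\Risk$ may amplify their fluctuations even at the optimal point. We use a hinge loss that, with high probability, vanishes at one point for every record in the support. The optimal risk is then zero for every $\Risk$, while the learner's risk is bounded below by a linear expression.

\section{Discussion}\label{sec:discussion}

We determined the minimax population error of private risk-averse convex learning up to logarithmic factors. The privacy term has a direct reading. A private learner must in effect ignore an event on which it has fewer than about $m$ records, and it pays the largest risk that such an event can carry. Some questions remain.
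\begin{enumerate}[leftmargin=0.3in,itemsep=0.05em]
\item We have not removed the logarithmic gap in the statistical term, or in the privacy term for small $d$ or pure privacy.
\item The first solver uses polynomially many subgradient evaluations and convex programs over $\W_K$. The optimal number of evaluations is open.
\item The algorithm uses the tail norm. It would be useful to know the cost of adapting to unknown tails under privacy.
\end{enumerate}

\appendix

\section{Proofs for Section \ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) Monotonicity and $H\ge1$ follow from the definitions. Split the support of a $ku$-admissible variable into $k$ events of probability at most $u$. Its restriction to each event is $u$-admissible, so subadditivity gives $\Psi(ku)\le k\Psi(u)$. Splitting an event into $k$ equal parts and using the triangle inequality gives $1/H(u)\le k/H(u/k)$.

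(ii) Otherwise $\Pp(X\ge y)\ge u$ for some $y>H(u)$, and then $\tn X\ge y/H(u)>1$.

(iii) If $\Pp(E)=u$, then $H(u)\one_E$ is $u$-admissible and $\Risk_w(H(u)\one_E)=H(u)\varphi_w(u)$. This proves the claim on $\W$. Let $\bar w$ be the block average of $w$. Then $\varphi_{\bar w}$ is the piecewise linear interpolant of the nondecreasing concave function $\varphi_w$ on the grid $\{k/K\}$. Hence
\begin{equation}\label{eq:interp}
0\le\varphi_w-\varphi_{\bar w}\le\max_k\big\{\varphi_w(k/K)-\varphi_w((k-1)/K)\big\}=\varphi_w(1/K).
\end{equation}
The first inequality gives the claim for $\bar w$, and it passes to the closure.

(iv) Convexity follows from the monotonicity and convexity of $\Risk_w$. Since $|\ell(x,z)-\ell(x',z)|\le Y(z)\|x-x'\|$, and likewise for $\tilde\ell$, both risk terms are Lipschitz with constant $\Risk(Y)\le\Psi(1)$. By (ii), the variable $\ell(x,Z)-\tilde\ell(x,Z)$ is $(1/K)$-admissible. Truncation therefore lowers the risk by at most $\Psi(1/K)$. Since $\tilde\ell\le H(1/K)$, equations \eqref{eq:spectral} and \eqref{eq:interp} show that replacing $w$ by $\bar w$ lowers $\Risk_w(\tilde\ell(x,Z))$ by at most $H(1/K)\varphi_w(1/K)\le\Psi(1/K)$. Neither step raises the risk.
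\end{proof}

\section{Proofs for Section \ref{sec:upper}}

\subsection{Auxiliary results}

We extend $h$ and each $\tilde\ell(\cdot,z)$ to convex functions on $\R^d$ with the same Lipschitz constants, by infimal convolution. We use the following published facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0.1em]
\item\label{f:sion} A separately continuous convex--concave function on a product of two compact convex subsets of topological vector spaces has a saddle point \cite{Sion58}.
\item\label{f:sub} Let $f(\cdot,z)$ be convex on $\R^d$ and let $f(x,Z)$ be integrable for every $x$. Each subgradient of $\E f(\cdot,Z)$ at $x$ equals $\E g(Z)$ for a measurable selection $g(z)\in\partial f(x,z)$ \cite{Ber73}.
\item\label{f:gauss} Answering $T$ adaptively chosen queries of Euclidean sensitivity $\sqrt2$ with independent $N(0,\nu^2I)$ noise is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private, where $\rho=T/\nu^2$ \cite{BS16}.
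\item\label{f:exp} Let $G$ be continuous and convex on $\X$, and suppose one record changes it by at most $\Delta$ at each point. A sample $\hat x$ from the density proportional to $e^{-\varepsilon G/(2\Delta)}$ on $\X$ is $(\varepsilon,0)$-private \cite{MT07}, and $\E G(\hat x)-\min G\le2d\Delta/\varepsilon$ \cite{dKL18}. The density is taken on the affine hull of $\X$.
\item\label{f:ftrl} Let $\psi\ge0$ be $1$-strongly convex on a compact convex set $\Y$, for a norm with dual $\|\cdot\|_*$. If $y_t$ maximizes $\eta\sum_{s<t}\ip{v_s}{y}-\psi(y)$ over $\Y$, then $\max_{y\in\Y}\sum_t\ip{v_t}{y-y_t}\le\eta^{-1}\max_\Y\psi+\eta\sum_t\|v_t\|_*^2$. For $r\in(1,2]$, the function $\|y\|_r^2/(2(r-1))$ is $1$-strongly convex for $\|\cdot\|_r$ \cite{SS12}.
\end{enumerate}

Put $I_v(X):=\int_0^vQ_X$ and $v_k:=k/K$. For $w\in\W_K$ let $c_k:=w_k-w_{k+1}\ge0$, where $w_{K+1}:=0$. Then
\begin{equation}\label{eq:layers}
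\Risk_w(X)=\sum_{k=1}^Kc_kI_{v_k}(X),\qquad I_v(X)=\max\{\E\pi X:\ 0\le\pi\le1,\ \E\pi=v\}.
\end{equation}
The maximum is attained by a function of $X$, which may take a fractional value on an atom.

\begin{lemma}\label{lem:scales}
Let $u_j:=2^j/K$ and $A_k:=\sum_{j\ge0:\,2^j\le k}\sqrt{u_j}\,H(u_j)$. In the setting of Proposition~\ref{prop:growth}:
\begin{enumerate}[label=(\roman*),itemsep=0.05em]
\item $\sum_kc_kA_k\le LM$ for every $w\in\W_K$.
\item If $0\le\pi\le1$ and $\E\pi=v_k$, then $\|\pi\tilde Y\|_{L^2}\le\sqrt2A_k$.
\item For $k<K$, let $\hat Y_k$ be the $(bv_k+1)$-th largest value of $\tilde Y$ in $S$. Then $\sqrt{v_k}\,\|\hat Y_k\|_{L^2}\lesssim A_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Exchanging the sums gives $\sum_j\sqrt{u_j}H(u_j)w_{2^j}$, which has $1+\log_2K\le L$ terms. Monotonicity gives $u_jw_{2^j}\le\varphi_w(u_j)$. By Proposition~\ref{prop:basic}(iii), each term is at most $\Psi(u_j)/\sqrt{u_j}\le M$.

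(ii) By \eqref{eq:layers}, $\E\pi^2\tilde Y^2\le\E\pi\tilde Y^2\le\int_0^{v_k}Q_{\tilde Y}^2$. The interval $[0,v_k]$ is covered by $[0,u_0]$ and the intervals $[u_j,2u_j]$ with $2^j\le k$. On the first, $Q_{\tilde Y}\le H(u_0)$ by truncation. On the others, $Q_{\tilde Y}\le H(u_j)$ by Proposition~\ref{prop:basic}(ii). The integral is thus at most $2\sum_{2^j\le k}u_jH(u_j)^2\le2A_k^2$.

(iii) Let $r:=bv_k+1\ge3$. For an integer $s\ge3$, Proposition~\ref{prop:basic} gives $\Pp(\tilde Y>sH(v_k))\le\Pp(\tilde Y>H(v_k/s))\le v_k/s$. Hence
\[
\Pp\big(\hat Y_k>sH(v_k)\big)\le\binom br\Big(\frac{v_k}s\Big)^r\le\Big(\frac es\Big)^r\le\Big(\frac es\Big)^3 .
\]
It follows that $\E\hat Y_k^2\le H(v_k)^2\big[9+\sum_{s\ge3}(2s+1)(e/s)^3\big]\lesssim H(v_k)^2$. Taking the largest $j$ with $2^j\le k$ shows that $\sqrt{v_k}H(v_k)\le\sqrt2A_k$.
\end{proof}

\begin{lemma}\label{lem:point}
In the setting of Proposition~\ref{prop:growth}, each fixed $x\in\X$ satisfies $\E|\tilde F_{P_S}(x)-\tilde F_P(x)|\le LM/\sqrt b$.
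\end{lemma}

\begin{proof}
Let $s_t$ and $\hat s_t$ be the probabilities of $\{\tilde\ell(x,Z)>t\}$ under $P$ and $P_S$. We can ignore those $t$ with $s_t=0$, which include all $t\ge H(1/K)$. Since $\varphi_w$ is nondecreasing, concave and zero at the origin, $|\varphi_w(\hat s_t)-\varphi_w(s_t)|\le|\hat s_t-s_t|\,\varphi_w(s_t)/s_t$. Moreover $\E|\hat s_t-s_t|\le\sqrt{s_t/b}$. By \eqref{eq:spectral},
\[
\E|\tilde F_{P_S}(x)-\tilde F_P(x)|\le\frac1{\sqrt b}\int_0^{H(1/K)}\max_{w\in\W_K}\frac{\varphi_w(s_t)}{\sqrt{s_t}}\,dt .
\]
We claim that the integrand is at most $M/\max\{1,t\}$. If $s_t\ge1/K$, it is at most $M/H(s_t)$ by Proposition~\ref{prop:basic}(iii). Here $H(s_t)\ge\max\{1,t\}$, because $t\one\{\tilde\ell(x,Z)>t\}\le Y(Z)$. If $s_t<1/K$, the linearity of $\varphi_w$ on $[0,1/K]$ bounds the ratio by $\sqrt K\varphi_w(1/K)\le M/H(1/K)$. This proves the claim. Since $H(1/K)\le K$, the integral is at most $M(1+\log K)\le LM$.
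\end{proof}

\subsection{Proof of Proposition \ref{prop:growth}}

Write $h_\lambda(x):=h(x)+\frac\lambda2\|x-x_{\mathrm c}\|^2$, and let $P[f]$ and $P_S[f]$ denote population and empirical means.

\medskip
\noindent\textbf{1. Fix the population weights.}
Apply \ref{f:sion} to $h_\lambda(x)+\Risk_w(\tilde\ell(x,Z))$ on $\X\times\W_K$, and let $w^\star$ be the second component of a saddle point. Let $c_k$ be its increments. Represent $\Risk_{w^\star}$ by \eqref{eq:layers} and apply \ref{f:sion} again, now on the product of $\X$ with the set of tuples $(\pi_1,\dots,\pi_K)$ satisfying $0\le\pi_k\le1$ and $P[\pi_k]=v_k$. This set is convex and weakly compact in $L^2(P)^K$.

By strong convexity, the first component of both saddle points is $x^\star$. We obtain a weight function $\omega:=\sum_kc_k\pi_k$, not depending on $S$, such that $x^\star$ minimizes $h_\lambda(x)+P[\omega\tilde\ell(x,\cdot)]$ over $\X$, with minimum value $G_P(x^\star)$. Lemma~\ref{lem:scales}(i)--(ii) gives
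\begin{equation}\label{eq:second}
\|\omega\tilde Y\|_{L^2}\le\sqrt2\,LM .
\end{equation}
By first-order optimality and \ref{f:sub}, there is a measurable $g(z)\in\partial(\omega(z)\tilde\ell(\cdot,z))(x^\star)$, with $\|g\|\le\omega\tilde Y$, such that $x^\star$ minimizes $h_\lambda+\ip{P[g]}{\cdot}$ over $\X$. Strong convexity then yields
\begin{equation}\label{eq:opt}
h_\lambda(x)+\ip{P[g]}{x-x^\star}\ge h_\lambda(x^\star)+\frac\lambda2\|x-x^\star\|^2\qquad\text{for all }x\in\X .
\end{equation}

\noindent\textbf{2. The weights are nearly feasible for the batch.}
Fix $x\in\X$ and $k<K$. Let $\theta$ be the $(bv_k+1)$-th largest value of $\tilde\ell(x,\cdot)$ in $S$, so that $0\le\theta\le\hat Y_k$. Under $P_S$ we have $I_{v_k}(\tilde\ell(x,\cdot))=v_k\theta+P_S[(\tilde\ell(x,\cdot)-\theta)_+]$. Since $\pi_k\tilde\ell\le\pi_k\theta+(\tilde\ell-\theta)_+$,
\[
P_S[\pi_k\tilde\ell(x,\cdot)]\le I_{v_k}(\tilde\ell(x,\cdot))+\big|P_S[\pi_k]-v_k\big|\,\hat Y_k ,
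\]
where $I_{v_k}$ is computed under $P_S$. For $k=K$ this holds without the last term. Multiplying by $c_k$ and summing gives
\begin{equation}\label{eq:feasible}
G_{P_S}(x)\ge h_\lambda(x)+P_S[\omega\tilde\ell(x,\cdot)]-\xi_1,\qquad \xi_1:=\sum_{k<K}c_k\big|P_S[\pi_k]-v_k\big|\,\hat Y_k .
\end{equation}
The error $\xi_1$ does not depend on $x$. The variance of $P_S[\pi_k]$ is at most $v_k/b$. Cauchy--Schwarz and Lemma~\ref{lem:scales}(i),(iii) therefore give $\E\xi_1\lesssim LM/\sqrt b$.

\medskip
\noindent\textbf{3. Compare at $x^\star$.}
Define
\[
\xi_2:=\big|(P_S-P)[\omega\tilde\ell(x^\star,\cdot)]\big|,\qquad \xi_3:=\big\|(P_S-P)[g]\big\|,\qquad \xi_4:=\big|G_{P_S}(x^\star)-G_P(x^\star)\big| .
\]
By \eqref{eq:second}, both $\E\xi_2$ and $\E\xi_3$ are at most $\sqrt2LM/\sqrt b$. Lemma~\ref{lem:point} gives $\E\xi_4\le LM/\sqrt b$. We now use \eqref{eq:feasible}, the subgradient inequality, \eqref{eq:opt} and $\|x-x^\star\|\le2$. For every $x\in\X$,
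\begin{align*}
G_{P_S}(x)&\ge h_\lambda(x)+P_S[\omega\tilde\ell(x^\star,\cdot)]+\ip{P_S[g]}{x-x^\star}-\xi_1\\
&\ge G_P(x^\star)+\frac\lambda2\|x-x^\star\|^2-\xi_1-\xi_2-2\xi_3\\
&\ge\min_\X G_{P_S}+\frac\lambda2\|x-x^\star\|^2-(\xi_1+\xi_2+2\xi_3+\xi_4).
\end{align*}
Take $\xi$ to be the last sum. \qed

\subsection{Proof of Proposition \ref{prop:solver}}

Let $B:=H(1/K)$ and $W:=K\Psi(1/K)/B$, so that $\Delta=WB/b$. For every record, $\tilde\ell(\cdot,z)$ is $B$-Lipschitz and takes values in $[0,B]$ on $\X$. Proposition~\ref{prop:basic}(iii) gives $w_1\le W$ on $\W_K$.

Sort the $b$ values of $\tilde\ell(x,\cdot)$ in decreasing order, breaking ties by index, and cut the list into $K$ equal blocks. Let $a_k(x)$ be the sum of block $k$ divided by $b$. Then $G_{P_S}(x)=h_\lambda(x)+\max_{w\in\W_K}\ip w{a(x)}$. Sorting is nonexpansive in $\ell_1$, so replacing one record changes $a(x)$ by at most $B/b$ in $\ell_1$. It thus changes $G_{P_S}(x)$ by at most $\Delta$, and part (ii) follows from \ref{f:exp}. We turn to part (i).

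\medskip
\noindent\textbf{1. Haar coordinates.}
Let $A\in\R^{K\times K}$ have the following columns: the all-ones vector and, for each dyadic interval of at least two indices, the vector equal to $1$ on its left half, $-1$ on its right half and $0$ elsewhere. These columns form an orthogonal basis. Each row has at most $L$ nonzero entries, so
\[
\|A^\top a\|\le\sqrt L\,\|a\|_1,\qquad\|A^\top a\|_\infty\le\|a\|_1\qquad\text{for all }a\in\R^K.
\]
The coefficients of $w\in\W_K$ in this basis are its mean and, for each interval, half the difference between its means on the two halves. As $w$ is monotone with values in $[0,W]$, the coefficients of the intervals of a given length are nonnegative and sum to at most $W/2$. Hence every point of $\Y:=W^{-1}A^{-1}\W_K$ has $\ell_1$ norm at most $L$. Put
\[
v(x):=WA^\top a(x),\qquad f(x,y):=h_\lambda(x)+\ip y{v(x)} .
\]
Then $G_{P_S}=\max_{y\in\Y}f(\cdot,y)$, and $f(\cdot,y)$ is $\lambda$-strongly convex for each $y\in\Y$.

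\medskip
\noindent\textbf{2. Sensitivities.}
The vector $v(x)$ has Euclidean sensitivity at most $\sqrt L\Delta$, and $\|v(x)\|_\infty\le b\Delta$. Next fix $y\in\Y$, let $c_k$ be the increments of $WAy$, and fix measurable subgradient selections, denoted $\nabla$. By \eqref{eq:layers}, a subgradient of $f(\cdot,y)$ at $x$ is
\[
g(x,y):=\nabla h_\lambda(x)+\frac1b\sum_{k=1}^Kc_k\sum_{z\text{ among the first }bv_k}\nabla\tilde\ell(x,z).
\]
Replacing one record leaves the relative order of the others unchanged, so each inner sum changes by the replacement of at most one term. Since $\sum_kc_k\le W$, the sensitivity of $g(x,y)$ is at most $2\Delta$. Also $\Psi(1)\le K\Psi(1/K)=b\Delta$, which gives $\|g(x,y)\|\le2b\Delta+2\lambda$.

\medskip
\noindent\textbf{3. The solver.}
Let $T:=\lceil b^2+\lambda^2/\Delta^2\rceil$, $\nu:=3\Lambda\sqrt T$, $\eta:=\sqrt L/(\Lambda\Delta)$ and $p_t:=2t/(T(T+1))$. Let $\psi(y):=\frac L2\|y\|_{1+1/L}^2$. Starting from $x^1:=x_{\mathrm c}$, for $t=1,\dots,T$ compute
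\begin{align*}
y^t&:=\operatorname*{arg\,max}_{y\in\Y}\Big\{\eta\sum_{s<t}p_s\ip{\hat v^s}y-\psi(y)\Big\},&
\hat v^t&:=v(x^t)+\zeta^t,\\
\hat g^t&:=g(x^t,y^t)+\chi^t,&
x^{t+1}&:=\mathrm{Proj}_\X\Big(x^t-\frac{2\hat g^t}{\lambda(t+1)}\Big),
\end{align*}
with independent $\zeta^t\sim N(0,L\Delta^2\nu^2I_K)$ and $\chi^t\sim N(0,4\Delta^2\nu^2I_d)$. Return $\hat x:=\sum_tp_tx^t$.

Each round answers the query $(g/(2\Delta),v/(\sqrt L\Delta))$, whose sensitivity is at most $\sqrt2$. Thus \ref{f:gauss} applies with $\rho=1/(9\Lambda^2)$. Since $\varepsilon\le1\le\log(1/\delta)$, the privacy parameter is at most $\varepsilon/9+2\varepsilon/3\le\varepsilon$.

\medskip
\noindent\textbf{4. Accuracy.}
Let $x^\circ$ minimize $G_{P_S}$. By convexity and $f(x^\circ,y^t)\le G_{P_S}(x^\circ)$,
\begin{equation}\label{eq:gap}
G_{P_S}(\hat x)-G_{P_S}(x^\circ)\le\max_{y\in\Y}\sum_tp_t\ip{v(x^t)}{y-y^t}+\sum_tp_t\big[f(x^t,y^t)-f(x^\circ,y^t)\big].
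\end{equation}
For the first term, note that $\psi\le L^3/2$ on $\Y$, that $\|\cdot\|_{L+1}\le2\|\cdot\|_\infty$ on $\R^K$, and that $\sum_tp_t^2\le2/T$. The Gaussian maximal inequality and $\Lambda\ge1$ give $\E\|\hat v^t\|_\infty^2\lesssim b^2\Delta^2+L^2\Delta^2\nu^2\lesssim TL^2\Lambda^2\Delta^2$. Also $\E\ip{\zeta^t}{y^t}=0$. By \ref{f:ftrl}, the expectation of the first term is at most
\[
\frac{L^3}{2\eta}+4\eta\sum_tp_t^2\,\E\|\hat v^t\|_\infty^2+L\,\E\Big\|\sum_tp_t\zeta^t\Big\|_\infty\lesssim L^{5/2}\Lambda\Delta .
\]
For the second term we follow \cite{LSB12}. Let $r_t:=\E\|x^t-x^\circ\|^2$. Strong convexity and the nonexpansiveness of the projection give
\[
t\,\E\big[f(x^t,y^t)-f(x^\circ,y^t)\big]\le\frac\lambda4\big[t(t-1)r_t-t(t+1)r_{t+1}\big]+\frac{\E\|\hat g^t\|^2}\lambda .
\]
Here $\E\|\hat g^t\|^2\le(2b\Delta+2\lambda)^2+4d\Delta^2\nu^2\lesssim Td\Lambda^2\Delta^2$. After telescoping, the expectation of the second term in \eqref{eq:gap} is $\lesssim d\Lambda^2\Delta^2/\lambda$. \qed

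\subsection{Proof of Theorem \ref{thm:upper}}

Let $n':=n/L^5$. If $n<\bar m+4L^5$, then $\bar m/n>1/2$ or $n'<8$. Either way $\Psi(1)\lesssim\Psi(\bar m/n)+\Gamma(n')$, and every point has excess risk at most $4\Psi(1)$. Assume from now on that $n\ge\bar m+4L^5$.

Since $K\le n/(4L)$, we have $b_i\ge2K$ and $b_i\ge n/(4\min\{2^i,L\})$. Also $\sum_ib_i\le\frac n2\sum_{i\le L}(2^{-i}+L^{-1})\le n$. A record enters at most one phase. That phase is private for every value of its center, and the later phases are post-processing. The algorithm is therefore private.

We next apply the localization argument of \cite{FKT20,ALT24}. Let $x_0^\star$ minimize $\tilde F_P$, and for $i\ge1$ let $x_i^\star$ minimize $\tilde F_P(x)+\frac{\lambda_i}2\|x-x_{i-1}\|^2$. Put $\lambda_{L+1}:=8\lambda_L$. Comparing $x_i^\star$ with $x_{i-1}^\star$, and using the Lipschitz bound for the final point, gives
\begin{align*}
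\tilde F_P(x_i^\star)-\tilde F_P(x_{i-1}^\star)&\le\frac{\lambda_i}2\|x_{i-1}^\star-x_{i-1}\|^2,\\
\tilde F_P(x_L)-\tilde F_P(x_L^\star)&\le2\Psi(1)\|x_L-x_L^\star\|\le\frac{\lambda_{L+1}}2\|x_L-x_L^\star\|^2+\frac{2\Psi(1)^2}{\lambda_{L+1}} .
\end{align*}
Abbreviate $\Psi_K:=\Psi(1/K)$. The bound for $i=1$ is at most $2\lambda_1=16\Psi_K$. Moreover $2\Psi(1)^2/\lambda_{L+1}\le2K^2\Psi_K/8^{L+1}\le\Psi_K$.

Let $\alpha_i$ be the expected empirical suboptimality in phase $i$. The batch $S_i$ is independent of $x_{i-1}$, so Proposition~\ref{prop:growth} applies conditionally on $x_{i-1}$. Summing the last display and using Proposition~\ref{prop:basic}(iv), we obtain
\begin{equation}\label{eq:total}
\E F_P(x_L)-\min_\X F_P\le19\Psi_K+8\sum_{i=1}^L\frac{\lambda_i}2\E\|x_i-x_i^\star\|^2\lesssim\Psi_K+\sum_{i=1}^L\alpha_i+\frac{L^{5/2}M}{\sqrt n}.
\end{equation}

Without privacy, $\alpha_i=0$. Otherwise the sensitivity parameter of phase $i$ is $\Delta_i\le4\min\{2^i,L\}\Psi_K/\bar m$, because $K/n\le1/\bar m$. For the first solver $\bar m=(\sqrt d+L^5)\Lambda$, and
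\[
\sum_i\alpha_i\lesssim\Psi_K\Big[\frac{d\Lambda^2}{\bar m^2}\sum_i\frac{4^i}{8^i}+\frac{L^{9/2}\Lambda}{\bar m}\Big]\lesssim\Psi_K .
\]
For the second solver $\bar m=L^2d/\varepsilon$, and $\sum_i\alpha_i\le8L^2d\,\Psi_K/(\varepsilon\bar m)=8\Psi_K$.

Every $u\ge1/K$ satisfies $n'u\ge1$, so the last term of \eqref{eq:total} is at most $\Gamma(n')$. Finally $1/K\le10\max\{\bar m/n,1/n'\}$, and Proposition~\ref{prop:basic}(i) gives $\Psi_K\le10[\Psi(\bar m/n)+\Gamma(n')]$. This proves the first bound. The second follows from $\Gamma(n')\le L^{5/2}\Gamma(n)$ and $\bar m\le2L^5m$. \qed

\subsection{Proof of Corollary \ref{cor:examples}}

Let $X$ be $u$-admissible and let $E$ be an event of probability $u$.

For CVaR, H\"older's inequality gives $\Risk(X)\le\alpha^{-1}\min\{u,\alpha\}^{1-1/p}$. Equality holds for the normalized indicator of an event of probability $\min\{u,\alpha\}$.

For the second row, $\|X\|_{L^q}\le u^{1/q-1/p}$, and the two risks are at most $c\|X\|_{L^q}$ and $2\|X\|_{L^q}$ respectively. For the reverse bounds take $X=u^{-1/p}\one_E$. Its mean-semideviation is at least $u^{1-1/p}+c(1-u)u^{1/q-1/p}$, which has the required order. The density $D_\gamma:=1-\gamma+\gamma\one_E/u$ lies in the Cressie--Read ball for $\gamma=\min\{1,c-1\}u^{1/q}$, by the triangle inequality. It gives $\E D_\gamma X\ge\gamma u^{-1/p}$.

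For the third row, put $t:=\sqrt{\log(e/u)}$. Cauchy--Schwarz and $2tX\le X^2+t^2$ give $\E e^{tX}\le1+(u\,\E e^{2tX})^{1/2}\le1+e$. The Gibbs variational inequality then yields $\Risk(X)\le(c+\log(1+e))/t$. Conversely, convexity gives $\E D_\gamma\log D_\gamma\le\gamma\log(1/u)$, so $\gamma=\min\{1,c\}/t^2$ is feasible. Hence $\Psi(u)\ge\gamma H(u)$, where $H(u)^2=\log(1+(e-1)/u)\asymp t^2$.

The last column follows by maximizing over $u$ in the definition of $\Gamma$. The maximum is at $u=1/n$ or at $u=\alpha$ in the first row, at $u=1/n$ or at $u=1$ in the second, and at $u=1/n$ in the third, up to constants. Theorem~\ref{thm:upper} completes the proof. \qed

\section{Proofs for Section \ref{sec:lower}}

In all constructions $\X$ is the unit ball. We write $s(x):=(1+\ip x{e_1})/2\in[0,1]$, where $e_1$ is the first coordinate vector.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:twopoint}
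Let $X,X'\ge0$ have tail norm at most one, and let $\gamma:=\Risk(X)-\Risk(X')\ge0$. If their $n$-fold product laws are within total variation distance $1/2$, then $\Err_n\ge\gamma/8$.
\end{lemma}

\begin{proof}
Let $a:=(\Risk(X)+\Risk(X'))/2\le\Psi(1)$. Take records $z\ge0$, with $Y(z)=z$, $\ell(x,z)=s(x)z$ and $h(x)=-as(x)$. The excess risk is $s(x)\gamma/2$ under the law of $X$ and $(1-s(x))\gamma/2$ under the law of $X'$. The two expectations of $s(\hat x)$ differ by at most $1/2$. The expected excess risks therefore sum to at least $\gamma/4$.
\end{proof}

The same proof works with $h=0$, $\ell(x,z)=\frac{s(x)z+(1-s(x))a}{1+\Psi(1)}$ and $Y(z)=\frac{z+a}{1+\Psi(1)}$, at the cost of the factor $1+\Psi(1)$. This gives the last assertion of Remark~\ref{rem:h}.

\begin{lemma}\label{lem:indep}
If $X\ge0$ and $B\ge0$ are independent, then $\Risk(XB)\ge\Risk(X)\,\E B$.
\end{lemma}

\begin{proof}
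By law invariance we may take $X=Q_X(U)$ with $U$ uniform and independent of $B$. The Hardy--Littlewood rearrangement inequality gives $\Risk_w(XB)\ge\E[w(U)XB]=\Risk_w(X)\E B$. Take the supremum over $w$.
\end{proof}

The next identity is the standard fingerprinting lemma; see \cite{DSSUV15}.

\begin{lemma}\label{lem:finger}
Let $\mu$ be uniform on $[-1,1]^d$. Given $\mu$, let $V_1,\dots,V_N\in\{\pm1\}^d$ be independent, with independent coordinates and mean $\mu$. If $\hat x\in\R^d$ is bounded and depends on $\mu$ only through $V=(V_1,\dots,V_N)$, then $\sum_{i\le N}\E\ip{\hat x}{V_i-\mu}=2\E\ip{\hat x}\mu$.
\end{lemma}

\begin{proof}
The function $f_j(\mu):=\E[\hat x_j\mid\mu]$ is a polynomial. Differentiating the product law gives $(1-\mu_j^2)\partial_jf_j(\mu)=\E[\hat x_j\sum_i(V_{ij}-\mu_j)\mid\mu]$. Integration by parts gives $\E[(1-\mu_j^2)\partial_jf_j]=2\E[\mu_jf_j]$. Sum over $j$.
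\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Proof of lower bound 1.}
Apply Lemma~\ref{lem:twopoint} with $X'=0$ and an arbitrary $1/(2n)$-admissible $X$. This gives
\begin{equation}\label{eq:rare}
\Err_n\ge\Psi(1/(2n))/8\ge\Psi(2/n)/32 .
\end{equation}
Let $M_n:=\sup_{1/n\le u\le1/2}\Psi(u)/\sqrt u$. Monotonicity and $\Psi(1)\le2\Psi(1/2)$ show that $\Gamma(n)\le2M_n/\sqrt n$. Choose $u\in[1/n,1/2]$ and a $u$-admissible $X$ with
\[
\Risk(X)\ge M_n\sqrt u-\frac{M_n}{16\sqrt n}.
\]
If $u\le2/n$, then $\Psi(2/n)\ge\Risk(X)\gtrsim M_n/\sqrt n$, and \eqref{eq:rare} suffices.

Otherwise put $\theta:=1/(4\sqrt{nu})\le1/4$. Obtain $X'$ by setting $X$ to zero independently with probability $\theta$. Then $X'$ is $(1-\theta)u$-admissible and $(1-\theta)u\ge1/n$. Therefore
\[
\Risk(X')\le M_n\sqrt{(1-\theta)u}\le M_n\sqrt u-\frac{M_n}{8\sqrt n}.
\]
Let $v:=\Pp(X>0)\le u\le1/2$. The $\chi^2$ divergence of the law of $X'$ from that of $X$ is $\theta^2v/(1-v)\le1/(8n)$. The Kullback--Leibler divergence of the product laws is thus at most $1/8$, and Pinsker's inequality bounds their total variation distance by $1/4$. Lemma~\ref{lem:twopoint} gives $\Err_n\ge M_n/(128\sqrt n)$.

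\bigskip
\noindent\textbf{Proof of lower bound 2.}
Since $\Err_n(\varepsilon,\delta)\ge\Err_n$, it remains to prove $\Err_n(\varepsilon,\delta)\gtrsim\Psi(m/n)$. We take $h=0$, and assume $d\ge10^4$ in the first four steps.

\medskip
\noindent\textbf{1. The hard distributions.}
Let $\beta:=\min\{d,\log(1/\delta)\}\in[1,d]$, so that $m=\sqrt{d\beta}/\varepsilon$. Put
\[
\kappa:=10^{-5},\qquad N:=\big\lceil\kappa\sqrt{d/\beta}\,\big\rceil,\qquad u:=\kappa^2\min\{1,m/n\},
\]
and let $X$ be $u$-admissible. Records are pairs $(t,v)\in[0,\infty)\times\{\pm1\}^d$, with
\[
Y(t,v):=t,\qquad \ell(x,(t,v)):=\frac t2\Big(\frac16-\frac{\ip xv}{\sqrt d}\Big)_+ .
\]
Draw $(\mu,V)$ as in Lemma~\ref{lem:finger}. To sample from $P_V$, draw $X$ and an independent uniform index $J\in\{1,\dots,N\}$. Return $(X,V_J)$ if $X>0$, and the fixed record $(0,(1,\dots,1))$ otherwise. Every $P_V$ satisfies Assumption~\ref{as:class}.

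\medskip
\noindent\textbf{2. The optimal risk.}
For each $i$, the quantity $\ip\mu{V_i}/d$ is an average of $d$ independent variables in $[-1,1]$ with mean $1/3$. By Hoeffding's inequality, it is below $1/6$ with probability at most $e^{-d/72}$. If this happens for no $i$, the loss at $\mu/\sqrt d\in\X$ vanishes on the support of $P_V$. In all cases $F_{P_V}\le\Risk(X)$. Since $N\le\sqrt d+1$,
\begin{equation}\label{eq:optrisk}
\E\min_\X F_{P_V}\le Ne^{-d/72}\Risk(X)\le\Risk(X)/48 .
\end{equation}

\noindent\textbf{3. Privacy limits the correlations.}
Let $\hat x$ be the output of an $(\varepsilon,\delta)$-private algorithm on $n$ records from $P_V$. Fix $i$, and let $k$ be the number of records with $X>0$ and $J=i$. This number is binomial, with mean at most $\bar k:=nu/N\le\kappa\beta/\varepsilon$. Since $e^\varepsilon-1\le2\varepsilon$,
\[
\E e^{\varepsilon k}\le e^{2\kappa\beta},\qquad\E[ke^{\varepsilon k}]\le3\bar k\,e^{2\kappa\beta}.
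\]
In these $k$ records, replace $V_i$ by a single copy drawn independently given $\mu$, and let $\hat x'$ be the new output. Given $(\mu,k,\hat x')$, the vector $V_i$ still has independent coordinates with mean $\mu$. Hoeffding's inequality gives $\Pp(\ip{\hat x'}{V_i-\mu}>t\mid k)\le e^{-t^2/2}$ for $t\ge0$.

Condition on $\mu$, $V$, $k$ and both samples. Applying the privacy inequality $k$ times shows that any event has probability under $\hat x$ at most $e^{\varepsilon k}$ times its probability under $\hat x'$, plus $ke^{\varepsilon k}\delta$. Taking expectations,
\[
\Pp\big(\ip{\hat x}{V_i-\mu}>t\big)\le e^{2\kappa\beta-t^2/2}+3\bar k\,\delta e^{2\kappa\beta}\le e^{2\kappa\beta-t^2/2}+\frac{3u}N .
\]
The last step uses $\delta e^{2\kappa\beta}\le\sqrt\delta\le1/n$. The inner product is at most $2\sqrt d$. Integrating the tail, and bounding the probability by one for $t\le2\sqrt{\kappa\beta}$, gives
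\[
\E\ip{\hat x}{V_i-\mu}\le\tau:=2\sqrt{\kappa\beta}+2+\frac{6u\sqrt d}N .
\]
From $N\le\kappa\sqrt{d/\beta}+1$ and $1\le\beta\le d$ we get $N\tau\le(6\sqrt\kappa+6\kappa^2)\sqrt d+2\le\sqrt d/18$. Lemma~\ref{lem:finger} gives $\E\ip{\hat x}\mu\le N\tau/2$. Consequently
\begin{equation}\label{eq:corr}
\frac1N\sum_{i=1}^N\E\ip{\hat x}{V_i}\le\tau+\frac{N\tau}2\le\frac{\sqrt d}{12}.
\end{equation}

\noindent\textbf{4. The learner's risk.}
For fixed $x$ and $V$, the loss is $X$ times a nonnegative function of the independent index $J$. Lemma~\ref{lem:indep} gives
\[
F_{P_V}(x)\ge\frac{\Risk(X)}2\Big(\frac16-\frac1{N\sqrt d}\sum_{i=1}^N\ip x{V_i}\Big).
\]
By \eqref{eq:corr}, $\E F_{P_V}(\hat x)\ge\Risk(X)/24$. Together with \eqref{eq:optrisk}, this shows that some $P_V$ has expected excess risk at least $\Risk(X)/48$. Taking the supremum over $X$ and using Proposition~\ref{prop:basic}(i), we obtain $\Err_n(\varepsilon,\delta)\ge\Psi(u)/48\gtrsim\Psi(m/n)$.

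\medskip
\noindent\textbf{5. Small dimensions.}
If $d<10^4$, then $m\le10^4/\varepsilon$. Let $u:=\frac18\min\{1,1/(n\varepsilon)\}$ and let $X$ be $u$-admissible. Take records $(t,v)\in[0,\infty)\times\{0,1\}$, with $Y(t,v)=t$ and $\ell(x,(t,v))=t|s(x)-v|$. For $v\in\{0,1\}$, let $P_v$ return $(X,v)$ if $X>0$ and $(0,0)$ otherwise. Then $F_{P_v}(x)=\Risk(X)|s(x)-v|$, whose minimum is zero.

Couple the two samples through the same draws of $X$. They differ in at most $nu$ records on average. Changing one record moves the output law by at most $e^\varepsilon-1+\delta\le2\varepsilon+\delta$ in total variation. The two output laws are thus within distance $nu(2\varepsilon+\delta)\le1/2$, and the expected excess risks sum to at least $\Risk(X)/2$. Hence $\Err_n(\varepsilon,\delta)\ge\Psi(u)/4\gtrsim\Psi(m/n)$. \qed

\subsection{Proof of Corollary \ref{cor:learnable}}

Theorem~\ref{thm:lower} gives $\Err_n(\varepsilon,0)\ge\Err_n\gtrsim\Psi(1/n)$. If either error tends to zero, so does $\Psi(u)$ as $u\downarrow0$.

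Conversely, suppose $\Psi(u)\to0$. For each fixed $u\in(0,1]$ we have $\Gamma(t)\le\Psi(u)+\Psi(1)/\sqrt{tu}$, so $\Gamma(t)\to0$ as $t\to\infty$. With $\delta=0$, both $L^5/n$ and $\bar m/n=L^2d/(n\varepsilon)$ tend to zero. Theorem~\ref{thm:upper} then gives $\Err_n(\varepsilon,0)\to0$, and hence $\Err_n\to0$. \qed

\end{document}
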